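# Frame selection by Riemannian adaptive stochastic gradient algorithms on the Grassmann manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RASA algorithm of Kasai, Jawanpuria and Mishra gives each column of the iterate its own learning rate. On the Grassmann manifold, these columns form an arbitrary basis of a subspace, and the objective does not depend on that basis. We ask which basis the algorithm ends up using. For step sizes $\alpha_0t^{-\gamma}$ with $\gamma\le 1/2$, we prove that the basis almost surely follows an explicit differential equation on the orthogonal group. For principal component analysis with the QR retraction, under moment and eigengap conditions, the columns converge from every starting point to the individual principal axes. With the polar retraction, distinct column weights have the same effect. For $\gamma<1/2$, they also arrange the axes so that the asymptotic excess loss is minimal. The moment condition cannot be dropped: on a set of 19 points in $\mathbb R^4$, the subspace converges while the basis turns forever.

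## 1 Introduction

Principal component analysis (PCA) and low-rank matrix completion search for a subspace. Stochastic gradient algorithms store it through an orthonormal basis $U\in\mathbb R^{n\times r}$, which we call a frame. Kasai et al. (2019) proposed RASA, which rescales the rows and columns of the Riemannian stochastic gradient by adaptive diagonal weights. They interpret the column weights on the Grassmann manifold as learning rates for different column subspaces.

A point of this manifold, however, has no preferred columns. Which vectors receive these learning rates in the long run?

First-order reasoning gives no answer. Every step is orthogonal to the current subspace, and every frame of an optimal subspace is a rest point of the mean dynamics. Indeed, rotation-invariant PCA rules are usually understood to find eigenvectors only up to a rotation (Cardot and Degras, 2018). But the step sizes $\alpha_0/\sqrt t$ used for RASA are not square summable. Second-order effects therefore accumulate, and we show that they decide the frame.

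We obtain the following results.

- We derive an equation for the frame and prove that the iterates follow it almost surely over an infinite horizon. Without column weights, and with the QR retraction, it is the continuous QR algorithm for an explicit $r\times r$ matrix.
- For PCA, we show that the QR retraction makes the algorithm recover the individual principal axes, although it minimizes a rotation-invariant loss.
- For the polar retraction, we show that column adaptation alone selects the axes. It does so by decreasing the leading constant of the algorithm's own excess loss.

Section 2 fixes notation, Section 3 introduces the frame equation, and Section 4 states the theorems. Section 5 compares them with earlier work. Section 6 gives two counterexamples, and Section 7 lists what remains open. All proofs are in Appendix A.

## 2 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $[Y,Y']=YY'-Y'Y$, and $\operatorname{skew}Y=(Y-Y^\top)/2$. If $Y_-$ is the strictly lower triangular part of $Y$, then $\Pi(Y)=Y_--Y_-^\top$. Throughout, $2\le r<n$.

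### Frames and retractions

Let $\mathrm{St}(r,n)=\{U:U^\top U=I\}$, and let $[U]$ be the span of $U$. A step $\eta$ is *horizontal* if $U^\top\eta=0$. We consider three retractions: the orthonormal QR factor $\operatorname{qf}(U+\eta)$, the polar factor of $U+\eta$, and the exponential map. For horizontal $\eta$,

$$R_U(\eta)=U+\eta-\tfrac12U\eta^\top\eta+\tfrac\kappa2\,U\,\Pi(\eta^\top\eta)+O(\|\eta\|^3),\tag{1}$$

where $\kappa=1$ for QR and $\kappa=0$ for the other two. The QR case follows by expanding the Cholesky factor of $I+\eta^\top\eta$.

### The RASA update

Given a stochastic gradient $G_t=G(U_t,\xi_t)$, RASA computes

$$U_{t+1}=R_{U_t}\big(-\alpha_t(I-U_tU_t^\top)A_tG_tB_t\big).\tag{2}$$

The column weights are $B_t=\operatorname{Diag}(\hat{\mathbf r}_t+\epsilon)^{-1/4}$, where $\epsilon>0$, $\mathbf r_0=\hat{\mathbf r}_0=0$, and

$$\mathbf r_t=\beta\mathbf r_{t-1}+(1-\beta)\operatorname{diag}(G_t^\top G_t)/n,\qquad \hat{\mathbf r}_t=\max(\hat{\mathbf r}_{t-1},\mathbf r_t).$$

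The row weights $A_t$ are built in the same way from $\operatorname{diag}(G_tG_t^\top)/r$. This is RASA-LR. The variant RASA-R has $A_t=I$, RASA-L has $B_t=I$, and RSGD has both. For RASA-R and RSGD, (2) is also the update on the Stiefel manifold.

Outside Proposition 6.1, we use only that the weights are diagonal, adapted and non-increasing, with entries in a fixed interval $[w_-,w_+]\subset(0,\infty)$. They therefore have random limits $A$ and $B=\operatorname{Diag}(b_1,\dots,b_r)$.

We take $\alpha_t=\alpha_0t^{-\gamma}$ with $0<\gamma\le1/2$. Kasai et al. (2019) use $\gamma=1/2$.

### The ODE method

Let $h_t>0$, $h_t\to0$ and $\sum h_t=\infty$. A sequence $g_t$ is *$h$-negligible* if, for every $T>0$,

$$\max\Big\{\Big\|\sum_{j=t}^kg_j\Big\|:\ \sum_{j=t}^kh_j\le T\Big\}\to0\quad\text{as }t\to\infty.$$

**Lemma 2.1** (Benaïm, 1999, Proposition 4.1, Theorem 5.7 and Proposition 6.4). *Let $F$ be a $C^1$ vector field on a compact submanifold of a Euclidean space. Let points $y_t$ of the manifold satisfy $y_{t+1}=y_t+h_tF(y_t)+g_t$, where $g_t$ is $h$-negligible. Then their limit set is connected and invariant under the flow of $F$. Suppose also that some continuous function decreases strictly along nonconstant solutions and takes finitely many values on the zeros of $F$. Then the limit set consists of zeros of $F$.*

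## 3 The frame equation

Let $[U_*]$ be a critical subspace of the objective $f$, and let $U_\perp$ be a frame of its orthogonal complement. A frame whose span is near $[U_*]$ can be written uniquely as

$$U=\bar U(X)\,Q,\qquad \bar U(X)=U_*(I-X^\top X)^{1/2}+U_\perp X.$$

Here $X\in\mathbb R^{(n-r)\times r}$ describes the subspace, and $Q\in O(r)$ is the polar factor of $U_*^\top U$.

On $\mathbb R^{(n-r)\times r}$, let $X\otimes Y$ be the operator $X'\mapsto\langle Y,X'\rangle X$. Let $\tau$ be the linear map with $\tau(X\otimes Y)=X^\top Y$. Put $Z=U_\perp^\top G(U_*,\xi)$ and $\bar A=U_\perp^\top AU_\perp$. The Hessian, the noise covariance and the preconditioner are the self-adjoint operators

$$\mathcal H=\nabla^2(f\circ\bar U)(0),\qquad \Sigma=\mathbb E[Z\otimes Z],\qquad \mathcal M[X]=\bar A\,X\,QBQ^\top.$$

If $\mathcal H\succ0$, then $\mathcal M\mathcal H$ has positive eigenvalues. Hence there is a unique $\Gamma$ with

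$$\mathcal L(\Gamma):=\mathcal M\mathcal H\Gamma+\Gamma\mathcal H\mathcal M=\mathcal M\Sigma\mathcal M.\tag{3}$$

Define the $r\times r$ matrices $K=\tau(\Gamma\mathcal H\mathcal M)$ and $S=\mathbb E[Z^\top\bar A^2Z]$. The *frame equation* is

$$\dot Q=Q\,\Omega(Q),\qquad \Omega(Q)=\operatorname{skew}(Q^\top KQ)+\tfrac\kappa2\,\Pi(BQ^\top SQB).\tag{4}$$

The first term is a holonomy: the subspace traces small random loops around $[U_*]$, and each loop rotates the frame. The second term comes from Gram–Schmidt orthogonalization.

Applying $\tau$ to (3) gives $Q^\top(K+K^\top)Q=BQ^\top SQB$. For the QR retraction, the two terms thus combine into

$$\Omega(Q)=\Pi(Q^\top KQ).\tag{5}$$

We also record one identity. If $D$ and $\Lambda$ are symmetric and $N=Q^\top\Lambda Q$, then along (4),

$$\tfrac{d}{ds}\operatorname{tr}(DN)=-\langle[D,N],\Omega\rangle.\tag{6}$$

## 4 Convergence analysis

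### 4.1 Assumptions

**Assumption 1.**

(A1) The function $f$ is $C^3$ and depends only on $[U]$. The samples $\xi_t$ are i.i.d., and $\mathbb E\,G(U,\xi)=\operatorname{grad}f(U)$. The map $G$ is horizontal, and it is bounded and Lipschitz in $U$ uniformly in $\xi$. Moreover, $G(UO,\xi)=G(U,\xi)O$ for $O\in O(r)$.

(A2) At each critical subspace, $\mathcal H$ is invertible. At each one that is not a local minimizer, $\Sigma\succ0$.

For PCA, $f(U)=-\mathbb E\|U^\top z\|^2$ and $G(U,z)=-2(I-UU^\top)zz^\top U$.

**Assumption 2.** The data $z$ are bounded, and $\mathbb E\,zz^\top$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$ with unit eigenvectors $u_i$. With $z_i=u_i^\top z$, the products $z_iz_j$, $i<j$, are uncorrelated and have variances $\chi\lambda_i\lambda_j$ for some $\chi>0$.

The moment condition holds for centered elliptical data, and for data with independent centered $z_i$. Using a mini-batch only divides $\chi$ by the batch size. Assumption 2 implies Assumption 1 (Section A.4).

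### 4.2 General objectives

**Theorem 4.1.** *Under Assumption 1, from any starting point, $[U_t]$ converges almost surely to a local minimizer $[U_*]$, and $f(U_t)-f(U_*)=O(\alpha_t\log t)$.*

Let $(X_t,Q_t)$ be the coordinates of $U_t$ around this limit.

**Theorem 4.2.** *Under Assumption 1, almost surely,*

$$Q_{t+1}=Q_t+\alpha_t^2\,Q_t\Omega(Q_t)+g_t,$$

*where $g_t$ is $\alpha^2$-negligible. On the event that $Q_t$ converges, with $\mathcal M$ evaluated at its limit,*

$$\frac{\sum_{t\le T}\alpha_t\,(f(U_t)-f(U_*))}{\sum_{t\le T}\alpha_t^2}\longrightarrow\tfrac14\operatorname{tr}(\mathcal M\Sigma).\tag{7}$$

**Remark 1:** The exponent $1/2$ is the threshold for this motion. If $\gamma>1/2$ and $[U_t]$ converges to a nondegenerate minimizer, then $U_t$ converges almost surely. Proposition 6.1 shows that this fails for every $\gamma\le1/2$.

**Corollary 4.3.** *Under Assumption 1, run RSGD or RASA-L with the QR retraction. Then $K$ does not depend on $Q$, and (4) is solved by $Q(s)=\operatorname{qf}(e^{sK}Q(0))$. Almost surely, $U_t$ fails to converge if $K$ has a non-real eigenvalue, and $U_t$ converges if the eigenvalues of $K$ are real and distinct.*

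### 4.3 Principal component analysis

Let $U_*=[u_1,\dots,u_r]$, $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_r)$, $\Lambda_\perp=\operatorname{Diag}(\lambda_{r+1},\dots,\lambda_n)$ and $N=Q^\top\Lambda Q$. An *eigenframe* has columns $\pm u_1,\dots,\pm u_r$ in some order. We can now state the two main results.

**Theorem 4.4 (QR retraction).** *Let Assumption 2 hold, and consider one of the following algorithms.*

*(a) RSGD or RASA-L.*

*(b) RASA-R, provided that $3r\sum_{k>r}\lambda_k^2/(\lambda_r-\lambda_k)\le\sum_{k>r}\lambda_k$. This holds if $\lambda_r\ge(3r+1)\lambda_{r+1}$.*

*(c) RASA-LR, provided that $\lambda_{r+1}$ is below a positive threshold depending only on $n,\lambda_1,\lambda_r,w_\pm$.*

*Then, from any starting point, $U_t$ converges almost surely to an eigenframe. If $\gamma<1/2$, or if $\gamma=1/2$ and $\alpha_0$ exceeds a deterministic constant, the limit is $[\pm u_1,\dots,\pm u_r]$ in this order.*

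**Theorem 4.5 (polar retraction or exponential map).** *Under Assumption 2, from any starting point, RASA-R satisfies $[B,Q_t^\top\Lambda Q_t]\to0$ almost surely. On the event that $b_1,\dots,b_r$ are distinct, $U_t$ converges to an eigenframe. If moreover $\gamma<1/2$, the column with the $j$-th smallest weight tends to $\pm u_j$, and the limit in (7) equals*

$$\chi\operatorname{tr}(\Lambda_\perp)\min_{Q\in O(r)}\operatorname{tr}(BQ^\top\Lambda Q).$$

*This is the least value of $\tfrac14\operatorname{tr}(\mathcal M\Sigma)$ over all frames.*

**Proof sketch:** We show that $\operatorname{tr}(DN)$ is a strict Lyapunov function for (4). For the polar retraction, $D=B$. For QR, $D=\operatorname{Diag}(1,\dots,r)$, and the holonomy can work against the Gram–Schmidt term. In case (b), a commutator estimate bounds it uniformly over all weights, however ill-conditioned. Finally, the fluctuations of the holonomy exclude the unstable eigenframes.

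**Remark 2:** At an eigenframe, $\mathbb E[G^\top G]$ is diagonal. The off-diagonal column covariances that RASA discards to save computation therefore vanish in the limit.

## 5 Related works

Kasai et al. (2019) bound the smallest expected squared gradient norm of RASA by $O(\log T/\sqrt T)$. Sakai and Iiduka (2024) extend such bounds to a broad family of Riemannian adaptive methods. These guarantees do not involve the frame.

The closest work concerns noise-induced motion along a manifold of minimizers. Building on Katzenberger (1991), Li et al. (2022) derive a limiting equation for SGD, and Li et al. (2025) extend it to Adam and related methods. Their drift also involves a Lyapunov equation, and (4) is a counterpart of it. Those results are Euclidean. They hold in distribution, over $O(\alpha^{-2})$ iterations, as a constant step size $\alpha$ tends to zero. Our results follow a single run forever, allow RASA's history-dependent weights, and identify the limit. They also show that the retraction enters at leading order.

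Cycling along minimizers was exhibited for specially built objectives by Damian et al. (2021) and Li et al. (2022). Proposition 6.1 gives an almost sure instance for PCA. Ziyin et al. (2024) study SGD drift along symmetry orbits, and Singh (2026) studies how Adam depends on the basis of a factorization.

The rule of Oja and Karhunen (1985) and the flow of Brockett (1991) find individual eigenvectors through a first-order term that rotates the frame. Update (2) has no such term. Tadić (2009) proves that a rotation-invariant PCA rule converges to some point when $\gamma>3/4$, without identifying the frame.

The flow in Corollary 4.3 is the classical Toda or QR flow (Symes, 1982; Deift et al., 1983). Our proofs use Poisson-equation correctors (Benveniste et al., 1990). Theorem 4.1 is a supporting result in the tradition of Pemantle (1990), and the last step of Proposition A.5 adapts an idea of Brandière and Duflo (1996).

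## 6 Examples

### 6.1 The moment condition cannot be dropped

Consider the following 19 points in $\mathbb R^4$:

- four copies each of $(3,3,4,0)$ and $(3,3,-4,0)$;
- the points $(6,-6,0,4)$, $(6,-6,0,-4)$ and $(4,0,0,0)$;
- the eight points $(1,\pm1,\pm1,\pm1)$.

Adding their negatives would center the data without changing the algorithm.

**Proposition 6.1.** *Run RSGD or RASA-R with $r=2$, drawing one point uniformly at each iteration. Take any starting point, any $\alpha_0>0$, any $\gamma\le1/2$ and any of the three retractions. Almost surely, $[U_t]$ converges to the principal subspace, while the limit set of $U_t$ is a full circle.*

### 6.2 Column weights can defeat the QR ordering

Theorem 4.4(b) holds for arbitrary weights, and such a statement needs an eigengap condition.

**Proposition 6.2.** *Let Assumption 2 hold with $r=3$, $n=4$ and eigenvalues $(131.1,\,131,\,130.9,\,130)$. Use the QR retraction, $\gamma<1/2$, $A_t=I$ and the fixed weights $B_t=\operatorname{Diag}(1.01,\,1,\,0.99)$. Almost surely, $U_t$ converges to no eigenframe.*

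The cause is a cyclic preference. Column 1 claims a larger eigenvalue than column 2, column 2 a larger one than column 3, and column 3 a larger one than column 1.

## 7 Discussion and conclusion

The columns that RASA adapts are selected jointly by the noise, the weights and the retraction. In particular, QR and polar define the same retraction on the Grassmann manifold, yet they order the principal axes by different rules. The selection runs on the clock $\sum\alpha_t^2$, which grows logarithmically for $\gamma=1/2$ and polynomially for $\gamma<1/2$.

Three points remain open.

- For $\gamma=1/2$, we determine the order of the axes only for QR with large $\alpha_0$.
- We do not prove that RASA's limiting weights are distinct. This can be enforced by rounding $\hat r_{t,j}+\epsilon$ up to the grid $\{q^{j+rk}:k\in\mathbb Z\}$, for any $q>1$. The results of Section 4 apply to the rounded weights.
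- Row weights combined with the Stiefel projection produce non-horizontal steps, which we do not treat.

## A Proofs

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before $\xi_t$. The positive constants $c,C$ and the martingale differences $\zeta_t$ may change between displays. Put $\delta_t=\|A_t-A_{t-1}\|+\|B_t-B_{t-1}\|$. By monotonicity, $\sum\delta_t\le C$.

The following are $h$-negligible: terms $o(h_t)$, summable terms, and increments of a sequence tending to zero. So are, almost surely, martingale differences with $\|\zeta_t\|^2\le Ch_t\alpha_t^{a}$ for some $a>0$. Indeed, by Azuma's maximal inequality and the Borel–Cantelli lemma, their window sums are $O(\alpha_t^{a'})$ for each $a'<a/2$.

### A.1 One step of the algorithm

Fix a critical subspace $[U_*]$. Let $x_t=\|X_t\|$ and $\Xi_t=X_t\otimes X_t$. Let $\mathcal M_t,\mathcal L_t,\Gamma_t,\Omega_t$ denote the objects of Section 3 evaluated at $\omega_t=(A_{t-1},B_{t-1},Q_t)$. Dropping the index on $\alpha$ and $x$, set

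$$\Delta_t=-\alpha\,U_\perp^\top(I-U_tU_t^\top)A_{t-1}G_tB_{t-1}Q_t^\top,\qquad e_t=\alpha x^3+\alpha^2x+\alpha^3+\delta_t(\alpha+x^2).$$

**Lemma A.1.** *When $\alpha$ and $x$ are small enough,*

$$X_{t+1}=X_t+\Delta_t+O(\alpha x^2+\alpha^3+\alpha\delta_t),\tag{A.1}$$

$$Q_{t+1}=Q_t-\operatorname{skew}(X_t^\top\Delta_t)Q_t+\tfrac\kappa2Q_t\Pi(Q_t^\top\Delta_t^\top\Delta_tQ_t)+O(e_t),\tag{A.2}$$

$$\mathbb E_t\Delta_t=-\alpha\mathcal M_t\mathcal HX_t+O(\alpha x^2),\qquad \mathbb E_t[\Delta_t\otimes\Delta_t]=\alpha^2\mathcal M_t\Sigma\mathcal M_t+O(\alpha^2x).\tag{A.3}$$

*If $\Phi_t$ is a linear map depending smoothly on $\omega_t$, then, with $\zeta_t=O(\alpha x+\alpha^2)$,*

$$\Phi_{t+1}\Xi_{t+1}-\Phi_t\Xi_t=\Phi_t\big(-\alpha\mathcal L_t\Xi_t+\alpha^2\mathcal M_t\Sigma\mathcal M_t\big)+\zeta_t+O(e_t).\tag{A.4}$$

*Proof.* Freezing the weights at $A_{t-1},B_{t-1}$ changes $U_{t+1}$ by $O(\alpha\delta_t)$. It therefore suffices to treat the frozen step $\eta$, for which $U_\perp^\top\eta Q_t^\top=\Delta_t$.

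Let $P=(I-X_t^\top X_t)^{1/2}$. Horizontality gives $U_*^\top\eta Q_t^\top=-P^{-1}X_t^\top\Delta_t$. By (1), $U_*^\top U_{t+1}Q_t^\top=P+Y$, where

$$Y=-X_t^\top\Delta_t-\tfrac12\Delta_t^\top\Delta_t+\tfrac\kappa2Q_t\Pi(Q_t^\top\Delta_t^\top\Delta_tQ_t)Q_t^\top+O(\alpha x^3+\alpha^2x^2+\alpha^3).$$

The matrix $P=I+O(x^2)$ has polar factor $I$. Hence $P+Y$ has polar factor $I+\operatorname{skew}Y+O(\|Y\|^2+x^2\|Y\|)$, which proves (A.2). Next,

$$X_{t+1}=\big(X_t+\Delta_t+O(\alpha^2x+\alpha^3)\big)Q_tQ_{t+1}^\top,$$

and this gives (A.1).

For (A.3), use $G_t=G(\bar U(X_t),\xi_t)Q_t$ together with

$$G(\bar U(X),\xi)=U_\perp Z+O(x),\qquad \operatorname{grad}f(\bar U(X))=U_\perp\mathcal H[X]+O(x^2).$$

Finally, (A.4) follows by expanding $\Xi_{t+1}$ with (A.1) and (A.3). The change of $\Phi$ contributes $O\big((\alpha x+\alpha^2+\delta_t)(x+\alpha)^2\big)=O(e_t)$. ∎

### A.2 Proof of Theorem 4.1

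*Convergence.* Let $F(U)=-(I-UU^\top)A\operatorname{grad}f(U)B$. Then $U_{t+1}-U_t-\alpha_tF(U_t)$ is $o(\alpha_t)$ plus a martingale difference of size $O(\alpha_t)$. The function $f$ decreases strictly along nonconstant solutions, and by (A2) there are finitely many critical subspaces. By Lemma 2.1, $[U_t]$ converges to one of them.

*Saddles.* Suppose that $\mathcal H$ has a negative eigenvalue. Let $P_-$ and $P_+$ be the negative and positive spectral projections of $\mathcal M^{1/2}\mathcal H\mathcal M^{1/2}$. They are smooth in $\mathcal M$, since this operator is invertible. For $a>0$, put

$$\mathcal J=\mathcal M^{-1/2}(P_--aP_+)\mathcal M^{-1/2}.$$

Then $-\langle X,\mathcal J\mathcal M\mathcal HX\rangle\ge c\|X\|^2$. Since $\Sigma\succ0$ and $P_-\ne0$, a small fixed $a$ also gives $\operatorname{tr}(\mathcal J\mathcal M\Sigma\mathcal M)\ge c$ for all admissible $\mathcal M$.

Apply (A.4) to the bounded quantity $\phi_t=\operatorname{tr}(\mathcal J_t\Xi_t)$. For large $t$, in a fixed neighborhood of the saddle,

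$$\phi_{t+1}-\phi_t\ge c\alpha_t^2-C\delta_t+\zeta_t.$$

Start at any large time, sum until the first exit from the neighborhood, and take expectations. The expected sum of $\alpha_t^2$ before the exit is finite. As $\sum\alpha_t^2=\infty$, the exit occurs almost surely, so the saddle is not the limit.

*Rate.* Taylor's formula gives, with $v_t=\|\operatorname{grad}f(U_t)\|$ and $|\zeta_t|\le Cv_t$,

$$f(U_{t+1})\le f(U_t)-c\alpha_tv_t^2+\alpha_t\zeta_t+C\alpha_t\delta_tv_t+C\alpha_t^2.\tag{A.5}$$

Near the minimizer, $d_t=(f(U_t)-f(U_*))^{1/2}$ is comparable to both $x_t$ and $v_t$. When $d_t>0$, concavity of the square root gives

$$d_{t+1}\le d_t-c\alpha_td_t+\alpha_t\zeta_t+C\alpha_t\delta_t+C\alpha_t^2/d_t,$$

now with bounded $\zeta_t$, which we set to zero at all other times. By Azuma's inequality and a union bound, almost surely, for large $t$ and all $k\in[t/2,t]$,

$$\Big|\sum_{j=k}^{t-1}\alpha_j\zeta_j\Big|\le C\alpha_t\sqrt{(t-k)\log t}.$$

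Let $\ell=\sqrt{\alpha_t\log t}$ and suppose that $d_t>\ell$. Take the least $k\ge t/2$ such that $d_j>\ell$ on $[k,t]$. On this interval, $\alpha_j^2/d_j=o(\alpha_jd_j)$. With $s=\alpha_t(t-k)$, summation yields

$$d_t\le d_k+\ell\,(-cs+C\sqrt s)+C\alpha_t.$$

If $k=\lceil t/2\rceil$, the right side is negative for large $t$, because $\ell s\to\infty$. So $d_{k-1}\le\ell$, which gives $d_k\le C\ell$ and $d_t\le C\ell$. ∎

### A.3 Proofs of Theorem 4.2, Remark 1 and Corollary 4.3

*Theorem 4.2.* By Theorem 4.1, eventually $x_t\le\alpha_t^{0.45}$. Hence $e_t$ is $\alpha^2$-negligible. So are the martingale differences of size $O(\alpha x+\alpha^2)$, after multiplication by the predictable indicator of this bound.

Let $\Psi_t$ be any linear map depending smoothly on $\omega_t$. Taking $\Phi_t=\Psi_t\mathcal L_t^{-1}$ in (A.4) shows that

$$\Psi_t(\alpha_t\Xi_t-\alpha_t^2\Gamma_t)\quad\text{is }\alpha^2\text{-negligible}.\tag{A.6}$$

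Choose $\Psi_t(\Xi)=\operatorname{skew}\big(\tau(\Xi\mathcal H\mathcal M_t)\big)Q_t$ and set $\hat Q_t=Q_t+\Phi_t\Xi_t$. Then (A.2)–(A.4) give

$$\hat Q_{t+1}-\hat Q_t=\alpha_t^2Q_t\Omega_t+\zeta_t+O(e_t).\tag{A.7}$$

Since $\hat Q_t-Q_t\to0$ and $\Omega_t-\Omega(Q_t)\to0$, the first claim follows.

For (7), note that $f(U_t)-f(U_*)=\frac12\operatorname{tr}(\mathcal H\Xi_t)+O(x_t^3)$. Multiplying (3) by $\mathcal M^{-1}$ and taking traces gives $2\operatorname{tr}(\mathcal H\Gamma)=\operatorname{tr}(\mathcal M\Sigma)$. Now apply (A.6), using that the partial sums of a negligible sequence are $o(\sum_{t\le T}\alpha_t^2)$. ∎

*Remark 1.* If $\sum\alpha_t^2<\infty$, then (A.5) gives $\mathbb E\sum\alpha_tv_t^2<\infty$. So $\sum\alpha_tx_t^2<\infty$ on the event considered. By (A.2) and (A.3), $Q_{t+1}-Q_t$ is a martingale difference of size $O(\alpha_t)$ plus a summable term. Thus $Q_t$ converges. ∎

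*Corollary 4.3.* If $B=I$, then $\mathcal M$ and $K$ do not depend on $Q$. Differentiate the factorization $e^{sK}Q(0)=QR$ and compare strictly lower triangular parts. This gives $Q^\top\dot Q=\Pi(Q^\top KQ)$, which is (5).

By Lemma 2.1, a limit of $Q_t$ is a zero of $\Omega$. It therefore triangularizes $K$, which forces a real spectrum.

Conversely, let $K=W\Lambda_0W^{-1}$ with $\Lambda_0$ real diagonal with distinct entries. The homeomorphism $Q\mapsto\operatorname{qf}(W^{-1}Q)$ conjugates the flow of $K$ to that of $\Lambda_0$. For the latter, (6) with $D=\operatorname{Diag}(1,\dots,r)$ gives the derivative $-2\sum_{i>j}(i-j)N_{ij}^2$. So there is a strict Lyapunov function, and there are finitely many zeros. Lemma 2.1 gives convergence. ∎

### A.4 The frame equation for PCA

Under Assumption 2, each critical subspace is spanned by $r$ eigenvectors. There $\mathcal H$ and $\Sigma$ are diagonal, with entries $2(\lambda_j-\lambda_k)$ and $4\chi\lambda_j\lambda_k$, where $u_j$ lies in the subspace and $u_k$ does not. Hence Assumption 1 holds, and the principal subspace is the only local minimizer.

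At this subspace, $S=4\chi\operatorname{tr}(\bar A^2\Lambda_\perp)\Lambda$. In the variable $XQ$, the matrix $K$ becomes $Q^\top KQ$, and the operators become

$$\mathcal H[X]=2(XN-\Lambda_\perp X),\qquad \mathcal M[X]=\bar AXB,\qquad \Sigma[X]=4\chi\Lambda_\perp XN.\tag{A.8}$$

Thus $\Omega$ is a smooth function of $N$ and the weights.

The next lemma does not need the moment condition.

**Lemma A.2.** *Let $A=I$, $M=QBQ^\top$ and $y=U_*^\top z$. For $k>r$, let $T_k=\Lambda-\lambda_kI$ and $\Sigma_k=4\mathbb E[z_k^2yy^\top]$. Then $\operatorname{skew}K=\frac12\sum_{k>r}MV_kM$, where $V_k$ is the skew-symmetric solution of*

$$T_kMV_k+V_kMT_k=\Sigma_kMT_k-T_kM\Sigma_k.\tag{A.9}$$

*Proof.* Both $\mathcal H$ and $\mathcal M$ act separately on the rows of $X$. So $K=\sum_k2\Gamma_kT_kM$, where the diagonal blocks $\Gamma_k$ of $\Gamma$ satisfy

$$2MT_k\Gamma_k+2\Gamma_kT_kM=M\Sigma_kM.$$

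Therefore $2\Gamma_kT_kM=\frac12M(\Sigma_k+V_k)M$ with $V_k$ skew-symmetric. The symmetry of $T_k\Gamma_kT_k=\frac14T_kM(\Sigma_k+V_k)$ is exactly (A.9). The solution is unique because $T_kM$ has positive eigenvalues. ∎

Under Assumption 2, $\Sigma_k=4\chi\lambda_k\Lambda$. Conjugating by $Q$, we find for $A=I$ that

$$\Omega=2\chi\sum_{k>r}B\big(\kappa\lambda_k\Pi(N)+\lambda_k^2Y_k\big)B,\qquad N_kBY_k+Y_kBN_k=[B,N],\tag{A.10}$$

where $N_k=N-\lambda_kI$ and $Y_k$ is skew-symmetric.

**Lemma A.3.** *Let $T\succeq gI$ with $g>0$, and let $B$ be positive diagonal. Let $E$ be the off-diagonal part of $\tilde T=B^{1/2}TB^{1/2}$. If $\tilde T\tilde Y+\tilde Y\tilde T=[B,\tilde T]$, then $\|\tilde Y\|\le3\sqrt r\,\|E\|/g$.*

*Proof.* Let $\tilde Tv=\mu v$ with $\|v\|=1$. Put $R=(\tilde T+\mu I)^{-1}$ and $R_0=(\tilde T-E+\mu I)^{-1}$. Since $Rv=v/(2\mu)$,

$$\tilde Yv=R[B,\tilde T]v=2\mu R[B,R^{-1}]Rv=2\mu(RB-BR)v.$$

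The diagonal matrix $R_0$ commutes with $B$, and $R-R_0=-RER_0=-R_0ER$. Hence

$$\tilde Yv=2\mu\,(BR_0ER-RER_0B)v.$$

The operator norms of $BR_0$ and $R$ are at most $1/g$ and $1/\mu$. So $\|\tilde Yv\|\le3\|E\|/g$. Sum the squares over an orthonormal eigenbasis of $\tilde T$. ∎

**Lemma A.4.** *Let $D=\operatorname{Diag}(1,\dots,r)$ in the cases of Theorem 4.4, and $D=B$ in that of Theorem 4.5. There is a deterministic $c>0$, independent of $\alpha_0$, such that*

$$\langle[D,N],\Omega\rangle\ge c\,\|[D,N]\|^2.\tag{A.11}$$

*Proof. Theorem 4.5.* Since $Y_k$ is skew-symmetric, (A.10) gives

$$\langle[B,N],BY_kB\rangle=2\langle N_kBY_k,BY_kB\rangle=2\|N_k^{1/2}BY_kB^{1/2}\|^2.$$

It also gives $\|[B,N]\|\le C\|Y_k\|$, and (A.11) follows.

*Case (a).* In the original variable $X$, the operators $\mathcal H$, $\mathcal M$ and $\Sigma$ act separately on the columns. So $K$ is diagonal, and $\Omega=2\chi\operatorname{tr}(\bar A^2\Lambda_\perp)\Pi(N)$. This implies (A.11).

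*Case (b).* Let $E$ be the off-diagonal part of $B^{1/2}NB^{1/2}$. Put $\tilde Y_k=B^{1/2}Y_kB^{1/2}$ and $\mathcal D=\sum_{i>j}(i-j)E_{ij}^2$. By (A.10),

$$\langle[D,N],\Omega\rangle=4\chi\sum_{k>r}\Big(\lambda_k\mathcal D+\lambda_k^2\sum_{i>j}(i-j)E_{ij}(\tilde Y_k)_{ij}\Big).$$

Apply Lemma A.3 with $T=N_k$ and $g=\lambda_r-\lambda_k$. By Cauchy–Schwarz and $\|E\|^2\le2\mathcal D$, the inner sum has absolute value at most

$$\sqrt{\mathcal D}\,\sqrt{(r-1)/2}\;\|\tilde Y_k\|\le\frac{3\sqrt{r(r-1)}}{\lambda_r-\lambda_k}\,\mathcal D.$$

Since $\sqrt{r(r-1)}<r$, the hypothesis gives (A.11).

*Case (c).* Write $\Lambda_\perp=\mu L$ with $\mu=\lambda_{r+1}$. The second term of (4) is $2\chi\mu\operatorname{tr}(\bar A^2L)B\Pi(N)B$. It contributes at least $c\chi\mu\|N-N_d\|^2$ to the left side of (A.11), where $N_d$ is the diagonal part of $N$.

The first term is $\chi\mu\operatorname{skew}K'(\mu,N)$, where $K'$ is computed from (A.8) with $\Sigma[X]$ replaced by $4LXN$. The function $K'$ is smooth on the convex set given by $0\le\mu\le\lambda_r/2$ and $\lambda_rI\preceq N\preceq\lambda_1I$, uniformly in $L$ and the weights.

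Its skew part vanishes for diagonal $N$, because the columns decouple. It also vanishes for $\mu=0$. In that case $K'=\Theta NB$ with $\Theta$ symmetric, and (3) gives $\Theta NB+BN\Theta=aBNB$ for a scalar $a$. The unique solution is $\Theta=aB/2$, so $K'$ is symmetric.

A mixed second difference now gives $\|\operatorname{skew}K'\|\le C\mu\|N-N_d\|$. The second term of (4) therefore dominates for small $\mu$. ∎

### A.5 Unstable eigenframes are avoided

Let $U_*Q_*$ be an eigenframe, with $Q_*^\top\Lambda Q_*=\operatorname{Diag}(\nu)$. By (A.8), the map $N\mapsto\Omega$ commutes with conjugation by diagonal sign matrices. Therefore, for all weights, $\Omega$ vanishes at diagonal $N$, and to first order $\Omega_{ij}=c_{ij}N_{ij}$ for $i>j$.

In the local coordinates $\theta=((Q_*^\top Q)_{ij})_{i>j}$, equation (4) reads

$$\dot\theta_{ij}=\rho_{ij}\theta_{ij}+O(\|\theta\|^2),\qquad \rho_{ij}=(\nu_i-\nu_j)c_{ij}.\tag{A.12}$$

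Let $\rho_0=0$ if $\gamma<1/2$, and $\rho_0=1/(5\alpha_0^2)$ if $\gamma=1/2$.

**Proposition A.5.** *Under Assumption 2, the following event has probability zero: $Q_t\to Q_*$, and at the limiting weights some $\rho_{ij}$ is positive while none lies in $[-\rho_0,0]$.*

*Proof.* We work on this event, at times when $x_t\le\alpha_t^{0.45}$.

*Step 1: a finer corrector.* With frozen weights, the conditional mean of $\hat Q_{t+1}-\hat Q_t-\alpha^2Q_t\Omega_t$ is a smooth function of $(X_t,\alpha,\omega_t)$. By (A.7), it is $O(\alpha x^3+\alpha^2x+\alpha^3)$. By Taylor's formula, it equals

$$\alpha p_3(X_t)+\alpha^2p_1(X_t)+O(\alpha x^4+\alpha^3),$$

where $p_d$ is a homogeneous polynomial of degree $d$ with coefficients smooth in $\omega_t$.

The map $q\mapsto \mathrm Dq(X)[\mathcal M\mathcal HX]$ is invertible on homogeneous polynomials of positive degree, because its eigenvalues are sums of eigenvalues of $\mathcal M\mathcal H$. Let $q_3$ be the preimage of $p_3$. By Lemma A.1, the frozen mean increment of $q_3(X_t)$ is $-\alpha p_3+\alpha^2p_1'+O(\alpha x^4+\alpha^3)$ for some linear $p_1'$.

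Let $q_1$ be the preimage of $p_1+p_1'$, and set $\tilde Q_t=\hat Q_t+q_3(X_t)+\alpha_tq_1(X_t)$. Then $\tilde Q_t-Q_t=O(\alpha_t^{0.9})$. Using $\alpha_t-\alpha_{t+1}=O(\alpha_t^3)$, and restoring the true weights, we get

$$\tilde Q_{t+1}-\tilde Q_t=\alpha_t^2Q_t\Omega_t+\zeta_t+O\big(\alpha_t^{0.8}(\alpha_t^2+\delta_t)\big),\qquad \zeta_t=O(\alpha_t^{1.45}).\tag{A.13}$$

*Step 2: $\theta_t=O(\alpha_t^{0.4})$.* Cut time into windows $[t_k,t_{k+1})$ on which $\sum\alpha_t^2=1+o(1)$. Put $\sigma_k=\alpha_{t_k}^{0.4}$, so that $\sigma_k/\sigma_{k+1}\to e^{\rho_0}$. The noise and error terms in (A.13) have window sums $O(\sigma_k)$. By (A.12) and Gronwall's inequality, $\vartheta_k=\theta_{t_k}/\sigma_k$ satisfies

$$\vartheta_{k+1}=\operatorname{Diag}(e^{\rho_{ij}+\rho_0})\,\vartheta_k+o(\|\vartheta_k\|)+O(1).$$

Let $a_k^+$ and $a_k^-$ be the norms of the parts of $\vartheta_k$ with $\rho_{ij}>0$ and $\rho_{ij}<-\rho_0$, respectively. Fix a large $L$. If $a_k^+\ge\max(a_k^-,L)$ at some large $k$, this inequality persists and $\sigma_ka_k^+$ grows geometrically. That contradicts $\theta_t\to0$.

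So eventually $a_k^+\le\max(a_k^-,L)$, and then $a_{k+1}^-\le(1-c)a_k^-+O(1)$. Hence $\vartheta_k$ is bounded. Gronwall's inequality extends the bound to the interior of the windows.

*Step 3: the noise is nondegenerate.* Fix a pair with $\rho_{ij}>0$, and let $y_t=(Q_*^\top\tilde Q_t)_{ij}$. Let $\rho_t$ be the value of $\rho_{ij}$ at the weights $A_{t-1},B_{t-1}$. Steps 1 and 2 give

$$y_{t+1}=(1+\alpha_t^2\rho_t)y_t+\zeta_t+O\big(\alpha_t^{0.8}(\alpha_t^2+\delta_t)\big).$$

Put $\pi_{t,k}=\prod_{l=t}^k(1+\alpha_l^2\rho_l)$. Since $y_t$ is bounded, solving backwards yields

$$y_t=-\sum_{k\ge t}\zeta_k/\pi_{t,k}+O(\alpha_t^{0.8}).\tag{A.14}$$

Here $\zeta_t=\langle X_t,\mathcal B_t\Delta_t\rangle+O(\alpha x^2+\alpha^2)$, where

$$\langle X,\mathcal B_t\Delta\rangle=\Big(Q_*^\top\big(-\operatorname{skew}(X^\top\Delta)Q_t+\Phi_t(X\otimes\Delta+\Delta\otimes X)\big)\Big)_{ij}.$$

The first summand is antisymmetric in $(X,\Delta)$ and nonzero at $Q_*$. The second is symmetric. So the limit $\mathcal B$ of $\mathcal B_t$ is nonzero.

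By (A.3) and (A.6), the sum of $\mathbb E_k\zeta_k^2/\alpha_k$ over a unit window tends to $\operatorname{tr}(\mathcal B\mathcal M\Sigma\mathcal M\mathcal B^*\Gamma)$. This is positive because $\Sigma,\Gamma\succ0$. As $\pi_{t,k}$ grows geometrically from window to window,

$$c\alpha_t\le\sum_{k\ge t}\pi_{t,k}^{-2}\,\mathbb E_k\zeta_k^2\le C\alpha_t.\tag{A.15}$$

*Step 4: contradiction.* Suppose the event has positive probability. Then it has a subevent $\mathcal G$ of positive probability on which the pair $(i,j)$ is fixed, and on which $\rho_t>0$ and all the bounds above hold from a deterministic time on, with deterministic constants.

Let $W_t=\alpha_t^{-1/2}\sum_{k\ge t}\zeta_k/\pi_{t,k}$. Stop this sum just before the first $k$ at which $x_k>\alpha_k^{0.45}$, or $\rho_k\le0$, or the partial sum in (A.15) exceeds $C\alpha_t$. These conditions are predictable, and none occurs on $\mathcal G$. Orthogonality of martingale differences and Rosenthal's inequality give

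$$\mathbb E_tW_t=0,\qquad \mathbb E_tW_t^2\ge c\,\mathbb P_t(\mathcal G),\qquad \mathbb E_tW_t^4\le C.$$

By (A.14), on $\mathcal G$ the variable $W_t$ lies within $C\alpha_t^{0.3}$ of $-y_t/\sqrt{\alpha_t}$, which is known at time $t$. By Lévy's zero–one law, $\mathbb P_t(\mathcal G)\to1$ almost surely on $\mathcal G$. The conditional law of $W_t$ thus concentrates near one point. Its fourth moment is bounded, so its variance tends to zero. This contradicts the lower bound. ∎

### A.6 Proofs of Theorems 4.4 and 4.5

Take $D$ as in Lemma A.4. If $[D,N]=0$, then $\Omega=0$. This follows from Section A.5 in the QR case, and from (A.10) in the other. By (A.11), the converse also holds.

By (6), $\operatorname{tr}(DN)$ is thus a strict Lyapunov function. At the zeros of $\Omega$, the matrices $D$ and $N$ are simultaneously diagonalizable, so this function takes finitely many values there. Theorem 4.2 and Lemma 2.1 give $[D,Q_t^\top\Lambda Q_t]\to0$.

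Suppose now that the diagonal entries $D_{ii}$ are distinct. The limit set is then a connected subset of the finite set of eigenframes, so $U_t$ converges to one of them.

Expanding (A.11) at an eigenframe gives $(D_{ii}-D_{jj})c_{ij}\ge c(D_{ii}-D_{jj})^2$. Hence $\rho_{ij}$ has the sign of $(\nu_i-\nu_j)(D_{ii}-D_{jj})$, and

$$|\rho_{ij}|\ge c\,|\nu_i-\nu_j|\,|D_{ii}-D_{jj}|.$$

This exceeds $\rho_0$ if $\gamma<1/2$. In the QR case, it also does so for $\gamma=1/2$ and $\alpha_0$ above a deterministic constant.

By Proposition A.5, all $\rho_{ij}$ are then negative at the limit. So $\nu$ and the diagonal of $D$ are oppositely ordered, which gives the stated orders. Such a frame minimizes $\operatorname{tr}(DN)$ over $O(r)$. Finally, for RASA-R, (A.8) gives $\frac14\operatorname{tr}(\mathcal M\Sigma)=\chi\operatorname{tr}(\Lambda_\perp)\operatorname{tr}(BN)$. ∎

### A.7 Proofs for Section 6

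*Proposition 6.1.* Direct computation gives $19\,\mathbb Ezz^\top=\operatorname{Diag}(168,152,136,40)$. The six products $z_iz_j$, $i<j$, are linearly independent on the last eight points. So $\Sigma\succ0$ at every critical subspace. Assumption 1 holds, and $[U_t]$ converges to the principal subspace.

Let $\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $\sigma_3=\operatorname{Diag}(1,-1)$ and $J=\sigma_1\sigma_3$. In Lemma A.2, $T_k$ is a positive multiple of $I+h_k\sigma_3$, and $\Sigma_k=\frac4{19}(1160\,I+s_k\sigma_1)$, where

$$h_3=\tfrac13,\qquad h_4=\tfrac1{15},\qquad s_3=-s_4=1152.$$

Hence $S=\frac{9280}{19}I$, and the second term of (4) vanishes.

We next bound the weights. Each column of $G_t$ has squared norm at most $\max\|z\|^4=7744$, and the conditional mean of this squared norm tends to $9280/19$. By the martingale law of large numbers, the Cesàro means of each entry of $n\mathbf r_t$ have the same limit. So the entries of $n\hat{\mathbf r}_\infty$ lie in $[9280/19,\,7744]$. The endpoints have ratio less than 16, and therefore $1/2\le b_1/b_2\le2$.

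It follows that $M$ is a positive multiple of $I+p\sigma_3+q\sigma_1$ with $p^2+q^2\le1/9$. For RSGD, $p=q=0$.

Every $2\times2$ matrix $Y$ satisfies $YJ+JY^\top=\operatorname{tr}(Y)J$. So (A.9) gives

$$V_k=\frac4{19}\cdot\frac{s_k(p+h_k)+1160\,qh_k}{1+h_kp}\,J.$$

Over the common positive denominator, $V_3+V_4$ is a positive multiple of

$$\Big(1152\cdot\tfrac4{15}(1-p^2)+1160\,q\big(\tfrac25+\tfrac{2p}{45}\big)\Big)J.$$

The bracket is at least $273-161>0$. Thus (4) has no zero on $O(2)$. A nonempty connected invariant set must then be a whole component of $O(2)$, and Lemma 2.1 concludes the proof. ∎

*Proposition 6.2.* Linearizing (A.10) gives, for $i>j$,

$$\rho_{ij}=2\chi\lambda_4b_ib_j(\nu_i-\nu_j)\Big(1+\frac{\lambda_4(b_i-b_j)}{b_i(\nu_i-\lambda_4)+b_j(\nu_j-\lambda_4)}\Big).$$

The denominator lies between $1.88$ and $2.13$. The numerator is $-1.3$ for the pairs $(2,1)$ and $(3,2)$, and $-2.6$ for $(3,1)$. So no rate is zero.

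All three rates could be negative only if $\nu_1>\nu_2>\nu_3>\nu_1$, which is impossible. Proposition A.5 therefore excludes every eigenframe. ∎
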